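# The Limits of the Geometric Kolmogorov–Arnold Superposition Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric Kolmogorov Superposition Theorem (KST) writes every continuous invariant function as a finite sum of univariate functions of fixed invariant features. It has been formulated for several classical groups, one group at a time. We determine how far it extends. For a real linear algebraic group, the theorem holds in every representation if and only if the unipotent radical has dimension at most one. In that case $2\dim V+1$ terms suffice on a representation $V$. Every other such group has a representation in which any finite family of continuous invariant features leaves uniform error $1/2$ on some invariant with values in $[0,1]$. For each $p\ge2$, a single representation, built from multipole moments, shows this failure for all groups of affine maps of $\mathbb R^p$ that contain two independent translations. These include the Euclidean, Poincaré, Galilei and crystallographic groups.

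## 1 Introduction

Kolmogorov [1] showed that a continuous function of $n$ variables is a sum of $2n+1$ univariate functions of fixed inner functions. Alesiani, Maruyama, Christiansen and Zaverkin [2] made the inner functions invariant under a symmetry group. They replace the input by finitely many invariant features, such as scalar products, and apply Kolmogorov's theorem to those. Their groups include $O(n)$, $O(1,n)$, $S_n$ and, for polynomials, $GL(n)$. Translations are removed by centring the point cloud.

Can this be done for every matrix group and every type of input? There is reason to expect so. For any group acting linearly in dimension $n$, some $2n+1$ polynomial invariants separate all pairs of points that polynomial invariants can separate [3, 4]. But the KST must represent all *continuous* invariants, and these behave differently.

Our contributions are:

- **A lower bound for the groups of physics.** One representation of the affine group defeats every finite family of invariant features, for every subgroup with two independent translations (Theorem 4.1).
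- **An extension beyond reductive groups.** The geometric KST holds with $2\dim V+1$ terms whenever the unipotent radical has dimension at most one (Theorem 4.2).
- **A classification.** These two cases cover all real linear algebraic groups (Theorem 4.3).

Complete proofs are in the supplementary material.

## 2 Related Works

**Symmetry preserving architectures.** Villar et al. [5] build universal models from scalar products. Dym and Gortler [6] reduce a semi-algebraic separating family on a $D$-dimensional domain to $2D+1$ invariants, assuming that such a family is given. Architectures for general matrix groups appear in [7, 8].

**Superposition and dimension.** Ostrand [9] extended the KST to compact metric spaces of dimension $n$. Sternfeld [10] proved that $2n+1$ terms are necessary when $n\ge2$. Our question is therefore about the dimension of the space of inputs as seen by continuous invariants.

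**Non-reductive invariant theory.** Polynomial invariants of linear actions are finitely generated for one additive parameter (Weitzenböck), but not in general for several (Nagata, Mukai; see [11]). A two-parameter counterexample appeared recently [12]. These examples still have finite polynomial separating sets, so they do not give our lower bound. Nery [13] studies smooth invariants of some non-reductive actions.

The closest earlier work is that of Dufresne and Kohls [14] and Dufresne and Kraft [15] on pairs of points that an additive group action leaves unseparated. Lemma A.8 is an elementary counterpart of their computations. Our upper bound starts from the passage to $SL_2$ in Seshadri's proof of Weitzenböck's theorem [16]. Encoding a semi-algebraic set in linear data, as in Section A.4, is in the spirit of Mnëv's universality theorem [17].

## 3 Background

**Groups and invariants.** A *real algebraic group* is the group of real points of a linear algebraic group over $\mathbb R$, possibly disconnected. Its representations are real, finite-dimensional and rational. It has a Levi decomposition $G=L\ltimes U$, with $L$ reductive and $U$ the unipotent radical. We write $\mathrm{Aff}(p)=GL(p)\ltimes\mathbb R^p$.

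Let $C(V)^G$ denote the continuous $G$-invariant functions on all of $V$. Write $v\sim v'$ if they all agree at $v$ and $v'$.

**Geometric KST.** We say that it *holds on $V$ with $N$ terms* if, for every compact $X\subset V$, there are $h_1,\dots,h_N\in C(V)^G$ such that every $f\in C(V)^G$ can be written as

$$f(v)=\sum_{q=1}^N\psi_q(h_q(v)),\qquad v\in X,\tag{1}$$

with continuous $\psi_q$. For $O(n)$, the choice in [2] is $h_q=\sum_{i,j}\phi_{qij}(\langle x_i,x_j\rangle)$.

**Wild representations.** We call $V$ *wild* for $G$ if, for every compact neighbourhood $X$ of $0$, there are $f_1,f_2,\ldots\in C(V)^G$ with values in $[0,1]$ and the following property. For every $N$ and every continuous invariant map $h:V\to\mathbb R^N$, some $j\le N+1$ satisfies

$$\sup_{v\in X}|f_j(v)-\Psi(h(v))|\ge\tfrac12\qquad\text{for all }\Psi:\mathbb R^N\to\mathbb R.\tag{2}$$

Neither constant could be stronger. One may take $h=(f_1,\dots,f_N)$, and the constant $\Psi=\frac12$ has error at most $\frac12$.

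## 4 Which Groups Have a Geometric Superposition Theorem

> **Theorem 4.1 (Two translations).** For every $p\ge2$ there is a representation of $\mathrm{Aff}(p)$ that is wild for every subgroup containing two linearly independent translations.

A continuous invariant must agree at two points that are approached by the same sequence of orbits. We arrange these forced identifications so that they fold a Cantor set onto the Hilbert cube. The main difficulty is that the representation cannot favour any direction, because $GL(p)$ also acts. We therefore store the directions in the input, as the linear factors of one multipole moment.

> **Theorem 4.2 (At most one unipotent direction).** Let $G$ be a real algebraic group with $\dim U\le1$. The geometric KST holds on every representation $V$ with $2\dim V+1$ terms.

For $m$ points in $\mathbb R^n$ this gives $2mn+1$ terms, the count obtained in [2] for $O(n)$ under a spanning condition. By [10], the trivial representation shows that the bound is optimal when $\dim V\ge2$.

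> **Theorem 4.3 (Classification).** For a real algebraic group $G$, the following are equivalent:
> 1. $\dim U\le1$;
> 2. the geometric KST holds on every representation $V$ with $2\dim V+1$ terms;
> 3. $G$ has no wild representation.

| Symmetry group | $\dim U$ | Terms sufficient on every $V$ |
|---|---|---|
| $O(n)$, $O(1,n)$, $S_n$, $GL(n)$ | $0$ | $2\dim V+1$ |
| $\mathrm{Aff}(1)$, $\mathbb R\times O(3)$, $\mathbb R\times GL(n)$ | $1$ | $2\dim V+1$ |
| $E(p)$ for $p\ge2$, Poincaré, Galilei | $\ge2$ | no finite number |
| Wallpaper and space groups | not algebraic | no finite number |

The first row also follows directly from [9] and the real invariant theory of [18, 19].

## 5 Consequences for Geometric Superposition Networks

The readout $\Psi$ in (2) is arbitrary. The lower bound therefore applies to every network that factors through a finite layer of continuous invariant features, whatever its depth or activations. The features may be learned, provided the $N+1$ targets share them. The ordinary KST still represents all the $f_j$ with the same $2\dim V+1$ inner functions, so the obstruction comes entirely from requiring those functions to be invariant.

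There is no conflict with [2], whose inputs are positions and can be centred. Our hard inputs are lists of moments whose low-order entries vanish, as for a neutral charge distribution, and they have no canonical centre. They lie in a proper subspace of a very large representation.

## 6 Conclusions

The dimension of the unipotent radical decides whether a real algebraic group has a geometric KST in every representation. Either Kolmogorov's own count always suffices, or finitely many invariant features can fail even to approximate. We have not tried to minimise the dimension of the wild representation. Finding the smallest one for $E(3)$ remains open.

---

# Supplementary Material

## A Proofs of the main theorems

### A.1 Tools

We use the following known results.

**Ostrand's theorem [9].** On a compact metric space of dimension at most $n$ there are continuous $h_1,\dots,h_{2n+1}$ such that every continuous function has the form (1).

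**Dimension [21].** A compact metric space has dimension at most $n$ if it is a countable union of closed sets of dimension at most $n$. The same holds if it has a continuous finite-to-one map to a metric space of dimension at most $n$.

**Semi-algebraic sets [22, 23].** A closed semi-algebraic set is a finite union of sets defined by non-strict polynomial inequalities. A semi-algebraic equivalence relation has a semi-algebraic map that picks one representative of each class. A semi-algebraic map does not raise dimension, and is continuous on each cell of some finite partition.

**Reductive groups [18–20].** Let $\Gamma$ be a reductive real algebraic group with a representation. Call $A\in\operatorname{Lie}\Gamma$ *split* if it is tangent to an $\mathbb R$-split torus. Write $\lim_A w=\lim_{t\to+\infty}e^{tA}w$.

- **(R1)** The closure of $\Gamma w$ contains exactly one closed orbit, and $\lim_Aw$ lies on it for some split $A$. For a suitable Euclidean norm, the shortest vectors of every orbit closure lie on its closed orbit. Having intersecting orbit closures is a closed equivalence relation.
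- **(R2)** Some invariant polynomial map has only finitely many closed orbits in each fibre.
- **(R3)** We have $\Gamma=K\exp(\mathfrak a)K$, where $K$ is a compact subgroup and $\mathfrak a$ is the Lie algebra of a maximal split torus. In any real algebraic group, maximal split tori are conjugate.
- **(R4)** For split $A$, the group $P(A)=\{g:e^{tA}ge^{-tA}\text{ converges as }t\to+\infty\}$ is cocompact. Any two split elements $A,B$ become tangent to one split torus after conjugation by elements of $P(A)$ and $P(B)$ respectively.

Conjugating $A$ by an element of $P(A)$ changes neither the existence of $\lim_Aw$ nor its orbit.

**Lemma A.1 (Extension).**

(a) Let $\mathcal E$ be a closed equivalence relation on $V$, and let $X\subset V$ be compact. Then $X/\mathcal E$ is compact and metrizable. Every continuous function on $X$ that is constant on classes extends to such a function on $V$.

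(b) Let a group act linearly on $V$, and let $\varphi$ be a continuous invariant function on a closed invariant set $V_0$. Suppose that whenever $(v,v')$ is a limit of pairs lying in a common orbit, either $v,v'$ lie in a common orbit, or $v,v'\in V_0$ and $\varphi(v)=\varphi(v')$. Then on any compact subset of $V_0$, the function $\varphi$ agrees with a continuous invariant of $V$.

*Proof.* (a) The quotient of a compact metric space by a closed equivalence relation is compact and metrizable. Exhaust $V$ by closed balls $X\subset B_1\subset B_2\subset\cdots$. The maps $X/\mathcal E\to B_1/\mathcal E\to\cdots$ are closed embeddings. Apply Tietze's theorem at each step.

(b) Apply (a) to the relation "same orbit, or both in $V_0$ with the same value of $\varphi$". ∎

### A.2 At most one unipotent direction

We prove Theorem 4.2. If $U$ is trivial, replace $G$ by $G\times\mathbb R$, with $\mathbb R$ acting trivially. Then $U$ acts by $e^{tN}$ with $N$ nilpotent, and $lNl^{-1}=\chi(l)N$, where $\chi$ is the character by which $L$ acts on $U$.

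Choose an $L$-stable complement $V_j$ to $\ker N^{j-1}+N\ker N^{j+1}$ in $\ker N^j$. The Jordan decomposition gives

$$V\cong\bigoplus_jV_j\otimes\operatorname{Sym}^{j-1}\mathbb R^2,$$

where $N$ acts as $e_1\,\partial/\partial e_2$ and $l$ acts as $l|_{V_j}\otimes\operatorname{diag}(\chi(l),1)$. The reductive group

$$\Gamma=\{(l,\gamma)\in L\times GL(2):\det\gamma=\chi(l)\}$$

acts on $V$ by $l|_{V_j}\otimes\gamma$. Let $g=(l,\gamma)$ act on a further copy of $\mathbb R^2$ by $\bar g=\chi(l)^{-1}\gamma$. This action is transitive on $\mathbb R^2\setminus0$, and the stabiliser of $e_1$ is $G$.

Hence $C(V)^G$ is identified with the continuous $\Gamma$-invariants of $V\times(\mathbb R^2\setminus0)$, and we use $\sim$ on that space too. The kernel $L_0$ of $g\mapsto\bar g$ is a normal reductive subgroup of $\Gamma$ contained in $G$.

Call a split $A$ *contracting* if both eigenvalues of $\bar A$ are negative. Call it *mixed* if $\bar A\ne0$ and its eigenvalues satisfy $a\le0\le b$. Put

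$$\Xi=\{v\in V:\lim\nolimits_Bv\text{ exists for some mixed }B\}.$$

As $B$ ranges over $\mathfrak a$, only finitely many subspaces $\{v:\lim_Bv\text{ exists}\}$ occur. Each is stable under a cocompact group $P(B)$. So $\Xi$ is closed, semi-algebraic and $\Gamma$-invariant.

**Lemma A.2 (Inside $\Xi$).** Let $\mu$ be the map (R2) for $\Gamma$ acting on $V\oplus\mathbb R^2$. Each fibre of $\mu$ meets $\Xi\times(\mathbb R^2\setminus0)$ in finitely many $\sim$-classes.

*Proof.* We first show, for split $A$ and $e\ne0$:

$$\text{if }\lim\nolimits_A(v,e)=(w,e^*)\text{ and }A\text{ is not contracting, then }(v,e)\sim(w,e).\tag{3}$$

Let $d$ be an eigenvector of $\bar A$ with eigenvalue $b\ge0$. For small $\varepsilon>0$ put $e_t=e+\varepsilon\exp(-bt)d$, with limit $e_\infty$. Both $\exp(tA)(v,e_t)$ and $\exp(tA)(w,e_t)$ tend to $(w,e^*+\varepsilon d)$, and $e^*+\varepsilon d\neq0$. So $(v,e_\infty)\sim(w,e_\infty)$. Letting $\varepsilon\to0$ proves (3).

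Call $(w,e)$ *special* if $\Gamma w$ is closed and there is a split $A$ such that $Aw=0$, $\bar A$ is not scalar, and $e$ is an eigenvector of $\bar A$ with negative eigenvalue. At most four orbits of special pairs lie over each closed orbit. Indeed, conjugate $A$ into a fixed maximal split torus of the stabiliser of $w$. Then $e$ lies on one of the four eigenrays of that torus, and $\exp(\mathbb RA)$ is transitive on this ray.

It now suffices to show that each $(v,e)$ with $v\in\Xi$ is equivalent to a special pair, or to a point whose orbit is closed in $V\oplus\mathbb R^2$. Choose $A$ such that $\lim_A(v,e)=(w,e^*)$ has a closed orbit, and a mixed $B$ such that $\lim_Bv$ exists. By (R4) we may assume they are tangent to one split torus.

If $e^*\ne0$, we are done. If $e^*=0$ and $A$ is not contracting, then $(w,e)$ is special and (3) applies.

Suppose $A$ is contracting. Put $w'=\lim_Bw$, which lies in the closed orbit $\Gamma w$. We claim that $(v,e)\sim(w',e)$.

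- If $\bar B$ has a positive eigenvalue, choose $s>0$ so that the largest eigenvalue of $\bar B+s\bar A$ is $0$. Then $\lim_{B+sA}v=w'$, and (3) gives the claim.
- Otherwise (3) gives $(v,e)\sim(\lim_Bv,e)$. Apply the previous case to $\lim_Bv$ and $-B$.

Both $A$ and $B$ annihilate $w'$, and $\bar A,\bar B$ are linearly independent. In a common eigenbasis their span contains $\operatorname{diag}(-1,0)$ and $\operatorname{diag}(0,-1)$. The flow of one of these takes $e$, in the limit, to a nonzero eigenvector $e'$. The other shows that $(w',e')$ is special. ∎

Write $v\equiv v'$ if the $L_0$-orbit closures of $v$ and $v'$ meet. This relation is preserved by $\Gamma$.

**Lemma A.3 (Outside $\Xi$).** For $v,v'\notin\Xi$, we have $v\sim v'$ if and only if $gv\equiv v'$ for some $g\in G$.

*Proof.* The "if" direction is clear. For the converse we use a criterion for membership in $\Xi$.

*Claim.* Suppose $v_i\to v$ and $g_iv_i$ is bounded, with $g_i\in\Gamma$. Suppose $\bar g_i$ leaves every compact subset of $GL(2)$, while $\|\bar g_i\|\ge1$ and $\|\bar g_i^{-1}\|\ge1$. Then $v\in\Xi$.

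Write $g_i=k_i\exp(B_i)k_i'$ by (R3). Pass to a subsequence on which $k_i'\to k'$ and each weight of $\mathfrak a$ on $V\oplus\mathbb R^2$, evaluated at $B_i$, is bounded or tends to $\pm\infty$. Projecting $B_i$ onto the common kernel of the bounded weights changes it by $O(1)$. For large $i$ this gives $B\in\mathfrak a$ on which the weights are correspondingly zero, positive or negative. The assumptions on $\bar g_i$ make $B$ mixed. Since $g_iv_i$ is bounded, $k'v$ has no component of positive weight. Thus $k'v\in\Xi$, which proves the claim.

Next, $\Xi$ is a union of $\equiv$-classes. Being closed and invariant, it contains the $L_0$-orbit closure of each of its points. Conversely, suppose $\lim_Bv_1$ exists for some $v_1\in\overline{L_0v}$ and some mixed $B$. Choose $l_i\in L_0$ with $\exp(iB)l_iv$ bounded. The claim gives $v\in\Xi$.

So the following defines an equivalence relation $\mathcal E$ containing the $G$-orbits: both points lie in $\Xi$, or $gv\equiv v'$ for some $g\in G$. We show that $\mathcal E$ is closed. Let $g_iv_i\equiv v_i'$ with $g_i\in G$, $v_i\to v$ and $v_i'\to v'$.

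- Suppose a subsequence of $\bar g_i$ converges in $GL(2)$. The group $G/L_0$ embeds as a closed subgroup of $GL(2)$. After multiplying by elements of $L_0$, we may therefore assume $g_i\to g$. Then $gv\equiv v'$ by (R1).
- Otherwise (R1) provides $l_i\in L_0$ with $l_ig_iv_i$ bounded. Since $\bar g_i$ fixes $e_1$, the claim gives $v\in\Xi$. By symmetry $v'\in\Xi$.

By Lemma A.1(a), continuous invariants separate distinct $\mathcal E$-classes. ∎

*Proof of Theorem 4.2.* Let $n=\dim V$, and let $X\subset V$ be compact. By Lemma A.2, the map $v\mapsto\mu(v,e_1)$ induces a finite-to-one map from $(X\cap\Xi)/{\sim}$ to a semi-algebraic set of dimension at most $n$.

By Lemma A.3, the relation $\sim$ is semi-algebraic outside $\Xi$. Take a semi-algebraic map that picks representatives. The set $X\setminus\Xi$ is a countable union of compact sets on which this map is continuous. The quotient of each of them by $\sim$ embeds in $V$.

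Hence $\dim(X/{\sim})\le n$. Apply Ostrand's theorem to $X/{\sim}$, and extend the inner functions by Lemma A.1(a). ∎

### A.3 The Hilbert cube from a semi-algebraic relation

We turn to Theorem 4.1. A family $\mathcal B$ of functions *realises* a family $\mathcal A$ of functions on a compact space if $\mathcal A=\{F\circ\iota:F\in\mathcal B\}$ for some continuous map $\iota$.

Let $C\subset I=[0,\frac13]$ be the Cantor set of sums $x=\sum_{j\ge1}x_j4^{-j}$ with $x_j\in\{0,1\}$. Define

$$\pi(x)_m=\sum_{i\ge0}x_{m2^i}\,2^{-i-1},\qquad m=1,3,5,\dots$$

Then $\pi$ maps $C$ continuously onto the Hilbert cube. Let $\mathcal H$ be the family of all $F\circ\pi$ with $F$ continuous. For a relation $R$ on a space $Z$, let $C(Z)^R$ be the continuous functions that agree on related points.

**Lemma A.4.** There are compact semi-algebraic sets $Z$ and $R\subset Z\times Z$ such that $C(Z)^R$ realises $\mathcal H$.

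*Proof.* Put $\lambda(a)=\sum_{i\ge1}a^{2^i}$. Call $(x,y,a)\in I^3$ a *carry* if $x,y,a,a/3\in C$ and $x-y=a-\lambda(a)$.

If $a,a/3\in C$, then $a$ has one base-4 expansion with digits $0,1$ and one with digits $0,3$. This forces $a=0$ or $a=4^{-j}$, and all these values occur. Base-4 expansions with digits $-1,0,1$ are unique. So a carry either has $x=y$, or replaces the digits $1,0,0,\dots$ of $x$ in positions $j,2j,4j,\dots$ by $0,1,1,\dots$. In both cases $\pi(x)=\pi(y)$.

Conversely, suppose $\pi(x)=\pi(y)$. Correct the digits of $x$ for one odd $m$ at a time. This gives a sequence of carries and reversed carries that converges to $y$. Thus $\mathcal H$ consists exactly of the continuous functions on $C$ with $f(x)=f(y)$ for all carries.

Let $\theta(z)=4\min(z,\frac13-z)$, applied coordinatewise to vectors. Self-similarity and symmetry of $C$ give $\operatorname{dist}(\theta(z),C)=4\operatorname{dist}(z,C)$. Let $\Sigma$ be the box of states

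$$(x,y,z,s,a,r)\in I\times I\times I^4\times[0,1]\times I\times[-1,1].$$

Let $Z=I\sqcup\Sigma$, with three kinds of related pairs:

- **start:** $x\in I$ and $\sigma(x,y,a)=\big(x,y,(x,y,a,a/3),1,a,x-y-a\big)$;
- **step:** $(x,y,z,s,a,r)$ and $(x,y,\theta(z),s/4,a^2,r+a^2)$, when both lie in $\Sigma$;
- **stop:** $(x,y,z,0,0,0)$ and $y\in I$.

The continuous function

$$D=s\sum_{i=1}^4\operatorname{dist}(z_i,C)+|r+\lambda(a)|$$

is unchanged by steps and vanishes at stop states. It vanishes at $\sigma(x,y,a)$ exactly when $(x,y,a)$ is a carry.

From the start state of a carry, the steps stay in $\Sigma$ and $(s,a,r)\to0$. A subsequence converges to a stop state. Hence $f(x)=f(y)$ for every $f\in C(Z)^R$, and $f|_C\in\mathcal H$.

Conversely, extend a given $f\in\mathcal H$ continuously to $I$. Prescribe

$$\Psi(x,y,0)=f(y),\qquad\Psi\big(x,y,D(\sigma(x,y,a))\big)=f(x)$$

on two compact subsets of $\mathbb R^3$. They overlap only at carries, where the values agree. Extend $\Psi$ by Tietze's theorem, and put $f=\Psi(x,y,D)$ on $\Sigma$. Then $f\in C(Z)^R$. ∎

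### A.4 From semi-algebraic relations to linear ones

**Lemma A.5.** Let $\mathcal S$ be a nonempty compact semi-algebraic set. There are a space $\mathcal U$ with a coordinate $u_0$, a symmetric bilinear map $Q:\mathcal U\times\mathcal U\to\mathbb R^s$ and a linear map $\gamma$ such that

$$\mathcal S=\{\gamma(u):Q(u,u)=0,\ u_0=1\},$$

and every nonzero solution of $Q(u,u)=0$ has $u_0\ne0$.

*Proof.* Write $\mathcal S=\bigcup_i\bigcap_j\{p_{ij}\ge0\}$. It is the projection of the real solutions of $\prod_i\sum_j(p_{ij}(x)-t_{ij}^2)^2=0$. Introduce a variable for each monomial to obtain equations of degree at most two. Every point of $\mathcal S$ has a solution in one fixed ball. Add a slack variable and an equation $\sum_{i\ge1}u_i^2=M^2$ with $M$ large. Finally, homogenise all equations to degree two with $u_0$. ∎

**Lemma A.6.** For compact semi-algebraic $Z\neq\emptyset$ and $R$, there is a linear action of a vector group $H$ on a space $Y$ such that $C(Y)^H$ realises $C(Z)^R$.

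*Proof.* Replace $Z$ by $Z\times\{0,1\}$, relating $(x,0)$ to $(y,1)$ when $x=y$ or $(x,y)\in R$. We may then assume that related points are distinct and that every point occurs in a related pair.

Let $\nu(x)\in\mathbb R^\kappa$ list the monomials of degree at most three in $x$. Any four or fewer distinct points have linearly independent images. Apply Lemma A.5 to

$$\mathcal S=\{\nu(x)\nu(x)^\top-\nu(y)\nu(y)^\top:(x,y)\in R\},$$

which does not contain $0$.

*The action.* Put $\mathcal W=\operatorname{Sym}^2\mathbb R^\kappa\oplus\Lambda^2\mathcal U\oplus\mathbb R^s$, with symmetric matrices in the first summand. Define the bilinear map

$$B(u,h)=\big(u_0\gamma(h),\ u\wedge h,\ Q(u,h)\big)\in\mathcal W.$$

If $u_0\ne0$, then $B(u,\cdot)$ is injective. Indeed, a nonzero kernel vector would be parallel to $u$. This would give $Q(u,u)=0$ and $\gamma(u)=0$, so $0\in\mathcal S$.

Let $H=\mathbb R^\kappa\times\mathcal U$ act on $Y=\mathcal U\oplus\mathbb R^\kappa\oplus\mathcal W$ by

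$$(g,h)(u,z,w)=\big(u,\ z+u_0g,\ w+gz^\top+zg^\top+u_0gg^\top+B(u,h)\big).$$

This is a linear action, and it changes $J=zz^\top-u_0w$ by $-u_0B(u,h)$. Therefore, when $u_0\ne0$,

$$v,v'\text{ lie in one orbit}\iff u=u'\text{ and }J(v)-J(v')\in B(u,\mathcal U).\tag{4}$$

*Invariants respect $R$.* Put $\iota(x)=(0,\nu(x),0)$. For $(x,y)\in R$, choose $u$ with $u_0=1$ and $B(u,u)=\nu(x)\nu(x)^\top-\nu(y)\nu(y)^\top$. By (4), the points $(\varepsilon u,\nu(x),0)$ and $(\varepsilon u,\nu(y),0)$ lie in one orbit. Letting $\varepsilon\to0$ gives $\iota(x)\sim\iota(y)$.

*Every $f\in C(Z)^R$ extends.* For $(x,y)\in R$, define

$$\varphi\big(\alpha\nu(x)+\beta\nu(y)\big)=\alpha^2f(x)+\beta^2f(y).$$

By linear independence and compactness, $\varphi$ is well defined and continuous on a closed cone. Extend it to an even continuous function on $\mathbb R^\kappa$. We claim that

$$zz^\top-z'z'^\top\in\mathbb R\,\mathcal S\quad\Longrightarrow\quad\varphi(z)=\varphi(z'),\tag{5}$$

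where $\mathbb R\,\mathcal S$ is the set of real multiples of elements of $\mathcal S$. If the difference is zero, then $z'=\pm z$. Otherwise the product of the linear forms $z-z'$ and $z+z'$ is a nonzero multiple of the product of $a-b$ and $a+b$, with $a=\nu(x)$, $b=\nu(y)$ and $(x,y)\in R$. Unique factorisation gives $z=\alpha a+\beta b$ and $z'=\pm(\beta a+\alpha b)$. Since $f(x)=f(y)$, this proves (5).

We now check Lemma A.1(b) for $V_0=\{u_0=0\}$ and the function $\varphi(z)$. The action fixes $z$ on $V_0$. Outside $V_0$, condition (4) is closed, because $B(u,\cdot)$ is injective. It remains to treat pairs satisfying (4) whose limit lies in $V_0$. By bilinearity they give

$$B(u^i,h^i)\to\Delta:=zz^\top-z'z'^\top,\qquad|u^i|=1.$$

We may assume $u^i\to u^*$. Since $u^i\wedge h^i\to0$, we have $h^i=c_iu^i+o(1)$. Thus $c_iB(u^i,u^i)\to\Delta$. If $\Delta\ne0$, then $|c_i|$ is bounded away from zero. This forces $Q(u^*,u^*)=0$, so $\gamma(u^*)\neq0$ and $\Delta\in\mathbb R\gamma(u^*)\subset\mathbb R\,\mathcal S$. In either case (5) applies. Lemma A.1(b) gives an invariant $F$ with $F\circ\iota=f$. ∎

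A *linear gluing* is a space $W$ with subspaces $K_j\subset D_j$, $1\le j\le r$, such that the $D_j$ span $W$. A continuous function $\Phi$ on $W$ is *admissible* if $\Phi(x)=\Phi(x')$ whenever $x,x'\in D_j$ and $x-x'\in K_j$.

**Corollary A.7.** The admissible functions of some linear gluing realise $\mathcal H$.

*Proof.* Take $H$ and $Y$ from Lemmas A.4 and A.6. Choose finitely many $T_i$ that generate a dense subgroup of $H$. Form a graph with one oriented triangle for each $i$, the triangles sharing only a vertex $0$. Label the edges of the $i$-th triangle $\mathrm{id},\mathrm{id},T_i$.

Let $W$ be the direct sum of copies $Y_a$ of $Y$, one for each vertex. For an edge $a\to b$ with label $T$, take $D=Y_a\oplus Y_b$ and $K=\{(y,-Ty)\}$.

Going around the triangles shows that an admissible function is $H$-invariant on $Y_0$. Conversely, given $F\in C(Y)^H$, put $\Phi(y,y')=F(Ty+y')$ on each $D$. These definitions restrict to $F$ on every $Y_a$, so they agree on overlaps. Tietze's theorem extends them to an admissible function. ∎

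### A.5 From linear gluings to the affine group

Let $S=\bigoplus_iS_i$ be the symmetric algebra of $\mathbb R^p$, and let $E'$ be a representation of $GL(p)$. We grade $S\otimes E'$ by the degree in $S$. The group $\mathrm{Aff}(p)$ acts on each truncation of $S\otimes E'$, with the translation $g$ acting as multiplication by $\exp(g)$. This is how the moments $\sum_i\exp(x_i)\otimes w_i$ of points $x_i$ with features $w_i$ transform.

**Lemma A.8 (Long translations).** Let $k$ be even. Let $\mathcal N\subset S\otimes E'$ be a graded $GL(p)$-stable $S$-submodule that vanishes in degrees below $d-k-1$. Put $V=\mathcal N/\mathcal N_{>d+k}$.

(a) Suppose $v^i\to v$, $\exp(g_i)v^i\to v'$, $|g_i|\to\infty$ and $g_i/|g_i|\to\xi$. Then $v$ and $v'$ vanish in degrees below $d$, and

$$v_d,v_d'\in\xi^k\mathcal N_{d-k},\qquad v_d-v_d'\in\xi^{k+1}\mathcal N_{d-k-1}.\tag{6}$$

(b) If $v,v'\in\mathcal N_d$ satisfy (6) for some $\xi\neq0$, there are $v^t\to v$ with $\exp(t\xi)v^t\to v'$ as $t\to\infty$.

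*Proof.* Conjugating by rotations that tend to the identity reduces (a) to the case $g_i=t_i\xi$. Multiplication by $\xi$ is injective on $\mathcal N$. So $V$ splits into Jordan blocks, each occupying degrees $d+a,\dots,d+k$ for some $a\ge-k-1$.

Identify such a block with the polynomials $P$ of degree less than $\delta=k-a+1$, where the coordinate of degree $d+l$ is $P^{(k-l)}(0)$. Then $\exp(t\xi)$ acts as the shift by $t$. Let $j=\lfloor\delta/2\rfloor$, and write

$$t^{-j}P(tx)=P_0(x)+c\,x^j(1-x)^j.$$

Here $P_0$ is the Hermite interpolant, of degree less than $2j$, of the derivatives of order less than $j$ at $0$ and $1$. When $\delta$ is even, $c=0$.

The derivatives of $P$ of order less than $j$ at $0$ and $t$ can be prescribed freely. So can $c$ when $\delta$ is odd. If those derivatives are bounded, then $P_0=O(1/t)$, and

$$P^{(j)}(0)=j!\,c+O(1/t),\qquad P^{(j)}(t)=(-1)^jj!\,c+O(1/t).$$

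If $c$ is also bounded, all higher derivatives at $0$ and $t$ tend to zero. The possible limits are therefore described as follows. Orders above $(\delta-1)/2$ vanish at both ends, and lower orders are free. The order $(\delta-1)/2$, if it is an integer, is multiplied by $(-1)^j$.

Degrees below $d$ have order at least $k+1$, so they vanish. Degree $d$ has order $k$. It is free if $a=-k-1$, preserved if $a=-k$, and zero if $a>-k$. This proves both parts. ∎

Fix the linear gluing of Corollary A.7. Choose an even $k\ge2r$, and put $d=r(k+1)$ and $\xi_j=e_1+je_2$ for $1\le j\le r$. Write $\boldsymbol\xi=(\xi_1,\dots,\xi_r)$. For $\eta\in(\mathbb R^p)^r$, put

$$q(\eta)=\prod_l\eta_l^{k+1}\in S_d,\qquad q_j(\eta)=\prod_{l\ne j}\eta_l^{k+1}.$$

The next lemma will keep the $r$ gluings from interfering with each other.

**Lemma A.9.** There are linear functionals $\lambda_{\zeta,\eta}$ on $S_d$, polynomial in $\zeta,\eta\in(\mathbb R^p)^r$, such that

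$$\lambda_{\boldsymbol\xi,\boldsymbol\xi}(q(\boldsymbol\xi))=1,\qquad\lambda_{\zeta,\eta}\big(\zeta_i^k\,q_j(\eta)\,S_1\big)=0\quad\text{for all }i\ne j.$$

*Proof.* First, the subspaces $\xi_i^kS_1$ are independent. Suppose $\sum_i\xi_i^k\ell_i=0$ with $\ell_i\in S_1$, and fix $i$. For each $l\ne i$, choose a constant-coefficient derivation $\partial_l$ with $\partial_l\xi_l=0$ and $\partial_l\xi_i=1$. The operator $\prod_{l\ne i}\partial_l^2$ kills every term except the $i$-th. It sends that term to a nonzero multiple of $\xi_i^{k-2r+2}\ell_i$ plus a multiple of $\xi_i^{k-2r+3}$. So $\ell_i\in\mathbb R\xi_i$. The operator does not kill $\xi_i^{k+1}$, so $\ell_i=0$.

Let $M(\zeta,\eta)$ be the matrix whose first column is $q(\eta)$ and whose other columns are $\zeta_i^kq_j(\eta)e_a$, for $i\ne j$ and $1\le a\le p$. These columns are independent at $(\boldsymbol\xi,\boldsymbol\xi)$. To see this, suppose

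$$c\,q(\boldsymbol\xi)+\sum_jq_j(\boldsymbol\xi)P_j=0,\qquad P_j=\sum_{i\ne j}\xi_i^k\ell_{ij}.$$

Then $\xi_j^{k+1}$ divides $P_j$, so $P_j\in\xi_j^kS_1$. The first paragraph gives $\ell_{ij}=0$ for all $i\neq j$, and then $c=0$.

Take $\lambda_{\zeta,\eta}$ to be the first row of $\operatorname{adj}(M^\top M)M^\top$, divided by the value of $\det(M^\top M)$ at $(\boldsymbol\xi,\boldsymbol\xi)$. ∎

**The representation.** Let $\epsilon(\eta)\in E$ list the monomials in $\eta$ up to the degree of $\lambda$. Then $E$ is a representation of $GL(p)$ and $\epsilon$ is equivariant. There are linear maps $\Pi_\zeta:S_d\otimes E\otimes W\to W$, polynomial in $\zeta$, with

$$\Pi_\zeta\big(a\otimes\epsilon(\eta)\otimes x\big)=\lambda_{\zeta,\eta}(a)\,x.$$

Let $\mathcal M\subset S\otimes E\otimes W$ be the $S$-submodule generated, for all $j$ and $\eta$, by

$$q_j(\eta)\otimes\epsilon(\eta)\otimes K_j\qquad\text{and}\qquad\eta_jq_j(\eta)\otimes\epsilon(\eta)\otimes D_j.$$

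It is $GL(p)$-stable, with $GL(p)$ acting trivially on $W$. The generators have degrees $d-k-1$ and $d-k$. Since $K_j\subset D_j$, Lemma A.9 gives

$$\Pi_\zeta(\zeta_i^k\mathcal M_{d-k})\subset D_i,\qquad\Pi_\zeta(\zeta_i^{k+1}\mathcal M_{d-k-1})\subset K_i.\tag{7}$$

The map $\tau(x)=q(\boldsymbol\xi)\otimes\epsilon(\boldsymbol\xi)\otimes x$ satisfies

$$\Pi_{\boldsymbol\xi}\tau=\mathrm{id},\qquad\tau(D_i)\subset\xi_i^k\mathcal M_{d-k},\qquad\tau(K_i)\subset\xi_i^{k+1}\mathcal M_{d-k-1}.\tag{8}$$

Put $\mathcal N=S_{\ge d-k}\oplus\mathcal M$ and $V=\mathcal N/\mathcal N_{>d+k}$. For $x\in W$, let $\hat x=(q(\boldsymbol\xi),\tau(x))\in\mathcal N_d$.

**Lemma A.10.**

(a) If $F\in C(V)$ is invariant under the translations $e_1$ and $e_2$, then $x\mapsto F(\hat x)$ is admissible.

(b) On any compact subset of $W$, every admissible $\Phi$ equals $x\mapsto F(\hat x)$ for some $F\in C(V)$ invariant under all translations.

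*Proof.* (a) Let $x,x'\in D_i$ with $x-x'\in K_i$. By (8), the pair $\hat x,\hat x'$ satisfies (6) for $\xi_i$. Apply Lemma A.8(b) along integers $t$.

(b) We first recover the directions from the first component. The set of pairs $(a,[\xi])$ such that $\xi^k$ divides $a$ is closed in $S_d\times\mathbb{RP}^{p-1}$. Choose disjoint compact neighbourhoods $O_i$ of the points $[\xi_i]$, in the chart where the first coordinate is $1$.

For $a$ in a small closed ball about $q(\boldsymbol\xi)$, every such direction lies in some $O_i$. Moreover, at most one lies in each $O_i$. Otherwise a limit would show that $\xi_i^{2k}$ divides $q(\boldsymbol\xi)$. The direction in $O_i$ is thus a continuous function of $a$ on the closed subset of the ball where it exists.

By Tietze's theorem there is a continuous $\zeta:S_d\to(\mathbb R^p)^r$ with $\zeta(q(\boldsymbol\xi))=\boldsymbol\xi$ and the following property: if $a$ lies in the ball and $\xi^k$ divides $a$, then $\mathbb R\xi=\mathbb R\zeta_i(a)$ for some $i$.

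Choose a continuous $\beta$ supported in the ball, with $\beta(q(\boldsymbol\xi))=1$. Let $V_0\subset V$ consist of the vectors that vanish below degree $d$. Translations fix the degree-$d$ component $(a,y)$ of such a vector. Define

$$\varphi=\beta(a)\,\Phi\big(\Pi_{\zeta(a)}y\big)\quad\text{on }V_0.$$

Consider a limit $(v,v')$ of pairs in a common translation orbit. If the translations have a bounded subsequence, then $v$ and $v'$ lie in one orbit. Otherwise Lemma A.8(a) applies along a subsequence. It gives $v,v'\in V_0$, with degree-$d$ components $(a,y)$ and $(a,y')$ satisfying (6) for some $\xi$.

If $\beta(a)=0$, both values of $\varphi$ are zero. If not, $\mathbb R\xi=\mathbb R\zeta_i(a)$ for some $i$. By (7), the vectors $\Pi_{\zeta(a)}y$ and $\Pi_{\zeta(a)}y'$ lie in $D_i$ and differ by an element of $K_i$. Hence $\varphi(v)=\varphi(v')$.

Since $\varphi(\hat x)=\Phi(x)$, Lemma A.1(b) completes the proof. ∎

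### A.6 The lower bound and the classification

*Proof of Theorem 4.1.* We add a frame. Let $V^+=V\oplus\mathbb R^{p\times p}\oplus\mathbb R$, where an affine map $g$ with linear part $A$ acts by

$$g(v,M,s)=(gv,\ AM,\ s/\det A).$$

Choose a continuous $\beta_0:\mathbb R\to\mathbb R$ that vanishes near $0$ and has $\beta_0(1)=1$. For a translation-invariant $F\in C(V)$, define

$$F^+(v,M,s)=\beta_0(s\det M)\,F(M^{-1}v),$$

with value $0$ when $M$ is singular. This function is continuous and $\mathrm{Aff}(p)$-invariant, and $F^+(v,\mathrm{id},1)=F(v)$.

Let $G\subset\mathrm{Aff}(p)$ contain two independent translations. Wildness is preserved under conjugation, so we may assume these are $e_1$ and $e_2$. Let $\iota:C\to V^+$ be the map of Corollary A.7 followed by $x\mapsto(\hat x,\mathrm{id},1)$.

By Lemma A.10(a), every continuous $G$-invariant pulls back to an element of $\mathcal H$. By Lemma A.10(b), every element of $\mathcal H$ is the pullback of a continuous $\mathrm{Aff}(p)$-invariant. So $C(V^+)^G$ realises $\mathcal H$. Scalars commute with $G$, so we may rescale $\iota$ to map into any given neighbourhood $X$ of $0$.

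Choose invariants $f_j$ that pull back to the successive coordinates of $\pi$, and truncate them to $[0,1]$. Let $h:V^+\to\mathbb R^N$ be continuous and invariant. Then $h\circ\iota=\tilde h\circ\pi$ with $\tilde h$ continuous.

Apply the Borsuk–Ulam theorem to $\tilde h$ on the boundary of the cube $[0,1]^{N+1}$, with all remaining coordinates zero. It gives two antipodal points with the same image. Some coordinate $j\le N+1$ equals $0$ at one of them and $1$ at the other. Lifting through $\pi$ gives $v,v'\in X$ with

$$h(v)=h(v'),\qquad f_j(v)=0,\qquad f_j(v')=1.$$

This proves (2). ∎

*Proof of Theorem 4.3.* Theorem 4.2 gives $1\Rightarrow2$. The implication $2\Rightarrow3$ holds because (1) contradicts (2).

For $3\Rightarrow1$, suppose $\dim U\ge2$. A nilpotent Lie algebra is generated by any complement of its derived algebra, so $U/[U,U]\cong\mathbb R^p$ with $p\ge2$. The Levi decomposition gives an algebraic homomorphism

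$$G\to L\ltimes U/[U,U]\to\mathrm{Aff}(p)$$

whose image contains all translations. The representation of Theorem 4.1, pulled back along it, is wild for $G$. ∎
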